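# NP-Hardness of Estimating Critical Budgets for Interdiction on Multicommodity Network Flows within a Polynomial Factor

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we study how accurately the critical budgets for interdiction of a directed multicommodity network can be estimated in polynomial time. Zhang and Fan showed that $R_b$, the least budget that leaves no demand satisfied, is the cost of a minimum disconnect set, and they estimated it by a linear program. We prove that there is an absolute constant $\varepsilon>0$ such that approximating $R_b$ within a factor $n^{\varepsilon}$ is NP-hard, where $n$ is the number of nodes. This holds for binary and continuous interdiction on acyclic networks with unit interdiction costs. It also holds for arc-only interdiction, which is the Directed Multicut problem. The hardness factor of Chuzhoy and Khanna was $2^{\Omega(\log^{1-\delta}n)}$, under randomized reductions, and a polynomial factor was known to follow from the sliding scale conjecture. Our reduction is deterministic and uses neither that conjecture nor the PCP theorem. We first reduce the minimum satisfying assignment problem for monotone formulas to the computation of $R_b$, losing only a constant factor. We then prove that the formula problem is NP-hard to approximate within a polynomial factor. For arc-only interdiction with general costs, we obtain the same conclusion for $R_a$, the budget up to which all demands can be satisfied. The constant $\varepsilon$ is very small and is not optimized.

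**Keywords** Multicommodity flow · Interdiction · Critical budget · Directed multicut · Hardness of approximation

## 1 Introduction

In a network interdiction problem, an interdictor spends a limited budget on damaging nodes and arcs, and an operator then uses what remains. Wood [1] studied this problem for maximum flows, and Lim and Smith [2] studied it for multicommodity flows. Zhang and Fan [3] let the budget vary and introduced two critical values. Below $R_a$ all demands can be satisfied after any interdiction, and from $R_b$ on the interdictor can block every demand. They proved that $R_b$ is the minimum cost of a disconnect set [3, Theorem 4] and is at least the value of a maximum multicommodity flow problem [3, Theorem 5]. They also noted that exact computation is NP-hard for three or more commodities.

The minimum disconnect set problem [4] is also known as Directed Multicut, and its approximation has a long history. Cheriyan et al. [5] and Gupta [6] obtained ratios of about $\sqrt n$. Agarwal et al. [7] obtained $\tilde O(n^{11/23})$, and Bodwin and Samborska [8] recently obtained $n^{1/3+o(1)}$. All of these results bound the gap between $R_b$ and the maximum flow. Chuzhoy and Khanna [9] showed that this gap can be $\tilde\Omega(n^{1/7})$.

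However, a large gap for one linear program does not exclude a better estimate of another kind. To our knowledge, the strongest published result against all estimates is also in [9]. It excludes the ratio $2^{\Omega(\log^{1-\delta}n)}$ for each $\delta>0$ unless $\mathrm{NP}\subseteq\mathrm{ZPP}$. The same reduction would give a polynomial factor under the sliding scale conjecture of Bellare et al. [10]; see [11, 12] for that conjecture.

A related problem asks for the fewest true variables that satisfy a monotone formula. Alekhnovich et al. [13] and Dinur and Safra [14] proved almost-polynomial hardness factors for it. Umans [15] obtained polynomial factors for a different version, in which the input is a circuit that accepts a monotone set but need not have monotone gates.

In this paper, we prove that approximating $R_b$ within $n^{\varepsilon}$ is NP-hard for an absolute constant $\varepsilon>0$ (Theorem 3). Thus, unless $\mathrm P=\mathrm{NP}$, every polynomial-time estimate of $R_b$ has a polynomial error, as the estimate in [3] does. The proof has two parts:

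- Theorem 1 converts any monotone formula into a network, losing a factor of at most 8.
- Theorem 2 produces monotone formulas with a polynomial gap directly from 3-SAT.

Theorem 4 gives the corresponding result for $R_a$ under arc-only interdiction.

Several ingredients come from earlier work. Our network follows Chuzhoy and Khanna [9] in using many copies of each variable, arcs that skip layers, and labels that keep commodities apart. Directions in convex position go back to Behrend [16] and Hesse [17], and we use Lindsey's lemma (see [18]) in place of random choices. Our formula uses low-degree extensions, their restrictions to lines, and recursive encoding, as in [19, 20, 21]. Treating one polynomial value as a commitment against a short list was suggested by [22, 23]. The new ingredient is a recursion that restarts at the current level of encoding, together with a potential function under which the gains from all levels multiply.

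The rest of the paper has the following structure. Section 2 presents the model and the reduction from formulas to networks. Section 3 constructs the formulas and derives the hardness of both critical budgets. Section 4 concludes. The proofs for Section 2 are in the appendices.

## 2 Models and Reductions for Network Interdiction

### 2.1 Model and critical budgets

Let $G=(N,A)$ be a directed network with $n$ nodes and $K$ commodities. In our networks, commodity $k$ has one source $s_k$, one destination $t_k$, and demand 1. Each node or arc $e$ has a positive capacity and an interdiction cost $c_e$. With budget $R$, the interdictor chooses fractions $x_e$ such that
$$\sum_e c_ex_e\le R,$$
and the capacity of $e$ is multiplied by $1-x_e$. In *binary* interdiction $x_e\in\{0,1\}$, and in *continuous* interdiction $x_e\in[0,1]$. In *arc-only* interdiction, $x_e=0$ for all nodes.

Let $F(R)$ be the largest unsatisfied demand that the interdictor can force when the operator minimizes it. The critical budgets are
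$$R_a=\sup\{R:F(R)=0\},\qquad R_b=\min\{R:F(R)=K\}.$$

A *disconnect set* is a set of interdictable nodes and arcs that meets every $s_k$–$t_k$ path, for every $k$. A positive amount can be sent along any path on which no element is completely removed. Hence $R_b$ is the minimum cost of a disconnect set, for both binary and continuous interdiction and for all positive capacities [3, Theorems 2 and 4]. It will not matter whether a source or destination may belong to such a set. Our upper bounds remove none of them, and our lower bounds allow their removal.

### 2.2 From monotone formulas to networks

A *monotone formula* $\Psi$ is a binary tree with gates $\wedge$ and $\vee$. Its leaves $1,\dots,s$ carry variables from a set $E$. Let $\operatorname{var}(u)$ be the variable of leaf $u$, and assume that every variable occurs. A set $X\subseteq E$ *satisfies* $\Psi$ if $\Psi$ is true when exactly the variables in $X$ are true. Let $\operatorname{opt}(\Psi)$ be the least size of such a set.

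We define *first* leaves, *last* leaves and a relation $u\to u'$ recursively.

- A single leaf is both first and last.
- For $\Psi_1\wedge\Psi_2$, take the unions of the first leaves, of the last leaves, and of the relations.
- For $\Psi_1\vee\Psi_2$, take the first leaves of $\Psi_1$ and the last leaves of $\Psi_2$. Keep both relations, and add $u\to u'$ for every last leaf $u$ of $\Psi_1$ and first leaf $u'$ of $\Psi_2$.

A *route* is a sequence $u_1\to\dots\to u_r$ from a first leaf to a last leaf. Routes have the following properties (the proof is in Appendix A).

**Proposition 1** *Let $\Psi$ be a monotone formula with $s$ leaves.*

*(i) If $X$ satisfies $\Psi$, then every route contains a leaf whose variable is in $X$.*

*(ii) Let $B\ge1$ be an integer, and let $J$ be a finite set of at least $sB$ integers. For each $\tau\in J$, let $Z_\tau$ be a set that does not satisfy $\Psi$. Then there are a route $u_1,\dots,u_r$ and sets $J_1,\dots,J_r\subseteq J$ of size $B$ such that $\max J_l<\min J_{l+1}$ for $l<r$, and $\operatorname{var}(u_l)\notin Z_\tau$ for all $l$ and all $\tau\in J_l$.*

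We now construct a network $G(\Psi)$. Let $B=2^{14}s^3$ and $L=2sB$. Let $p$ be a prime with $L<p\le2L$, and let $M=14p^3$. The *inner nodes* are the tuples
$$(\tau,y,r,e)\in\{1,\dots,L\}\times\mathbb Z_M^{15}\times\mathbb Z_p\times E.$$
There is one commodity $k=(y_0,\alpha,\beta)$ for each $y_0\in\mathbb Z_M^{15}$ and $\alpha,\beta\in\{0,\dots,p-1\}^7$. It has its own two additional nodes $s_k$ and $t_k$. Put
$$\theta_k=(\alpha,\beta,\|\alpha\|^2+\|\beta\|^2)\in\mathbb Z^{15},\qquad \rho_k(\tau)=\sum_{j=1}^7(\tau+j)\alpha_j\beta_j\bmod p,$$
and associate with leaf $u$ and layer $\tau$ the inner node
$$\langle k,u,\tau\rangle=\big(\tau,\ y_0+\tau\theta_k,\ u+\rho_k(\tau),\ \operatorname{var}(u)\big).$$
Commodity $k$ contributes the following arcs:

- from $\langle k,u,\tau\rangle$ to $\langle k,u',\tau'\rangle$, whenever $u\to u'$ and $\tau<\tau'$;
- from $s_k$ to $\langle k,u,\tau\rangle$, for every first leaf $u$ and every $\tau$;
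- from $\langle k,u,\tau\rangle$ to $t_k$, for every last leaf $u$ and every $\tau$.

All nodes and arcs have interdiction cost 1. The arc-only network $G'(\Psi)$ is obtained by splitting each inner node into an entry and an exit joined by an arc, and giving every arc cost 1. Both networks are acyclic and can be constructed deterministically in time polynomial in $s$. The proof of the next theorem is in Appendix B.

**Theorem 1** *Let $\Pi=LM^{15}p$. In both $G(\Psi)$ and $G'(\Psi)$,*
$$\tfrac18\,\Pi\operatorname{opt}(\Psi)\le R_b\le\Pi\operatorname{opt}(\Psi).$$

## 3 Hardness Analysis of Interdiction Budgets

By Theorem 1, it remains to construct formulas whose optimum has a polynomial gap. Their variables will be transcripts of questions and answers about a satisfying assignment.

The idea is as follows. The formula asks for the value of a polynomial at a point $h$. It checks a bit of the assignment by passing to a line through $h$, whose polynomial is encoded again at the next level. The transcript records the line but not the position of $h$ on it. A set of transcripts that supports a wrong bit must therefore be prepared for many positions. The same test is then repeated, and each repetition increases the logarithms of the gap and of the formula size by proportional amounts.

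### 3.1 Construction of the formula

**Levels.** Let $\varphi$ be a 3-CNF formula. Let $m_0\ge32$ be the least power of 2 such that $2^{3m_0}$ is at least the number of literal occurrences in $\varphi$. Then $2^{m_0}$ is polynomial in the size of $\varphi$. Put $m_i=m_0/2^i$ and $d_i=2^{m_i}$ for $0\le i\le P$, where $m_P=16$. A *level-$i$ string* has $d_i^3$ bits. An assignment for $\varphi$ is regarded as a level-0 string.

For $i<P$, fix a field $\mathbb F_i$ of size $q_i=d_i^{25}$, a basis of it over $\mathbb F_2$, and a subset $I_i$ of size $d_i$. We omit the subscript when the level is clear. Index the bits of a level-$i$ string $y$ by $I^3$. Let $\hat y$ be the polynomial in three variables, of degree less than $d$ in each, that agrees with $y$ on $I^3$.

Let $\Omega=(\mathbb F\setminus I)\times\mathbb F^2$, so that $|\Omega|\ge q^3/2$. For $v\in I^3$ and $\sigma=(\sigma_2,\sigma_3)\in\mathbb F^2$, define the line
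$$\lambda_{v,\sigma}(z)=\big(z,\ v_2+\sigma_2(z-v_1),\ v_3+\sigma_3(z-v_1)\big).$$
For $h\in\Omega$ there is exactly one $\sigma=\sigma(v,h)$ with $\lambda_{v,\sigma}(h_1)=h$. If $v$ is fixed and $h$ is uniform in $\Omega$, then $\sigma(v,h)$ and $h_1$ are independent and uniform in $\mathbb F^2$ and $\mathbb F\setminus I$.

A univariate polynomial over $\mathbb F_i$ of degree less than $3d_i$ is described by $75m_id_i$ bits. Since $m_i\ge32$, this is at most $2^{3m_i/2}=d_{i+1}^3$. For a level-$(i+1)$ string $y'$, let $g_{y'}$ be the polynomial described by its first $75m_id_i$ bits. Let $y|_{v,\sigma}$ be the level-$(i+1)$ string that describes $\hat y\circ\lambda_{v,\sigma}$, padded with zeros. If $y'=y|_{v,\sigma(v,h)}$, then
$$g_{y'}(h_1)=\hat y(h),\qquad g_{y'}(v_1)=y_v.\tag{1}$$

**Transcripts.** The following moves are available at level $i$. Here $h\in\Omega$, $a\in\mathbb F$, $v\in I^3$, $\sigma\in\mathbb F^2$, and $y$ is a level-$P$ string.

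| Move $\omega$ | Available when | Next level | Weight $\pi(\omega)$ |
|---|---|---|---|
| $\mathrm{split}(h,a)$ | $i<P$ | $i$ | $1/(4q^3)$ |
| $\mathrm{open}(v,\sigma)$ | $i<P$ | $i+1$ | $1/(4d^3q^2)$ |
| $\mathrm{close}(h,a)$ | $0<i<P$ | $i-1$ | $1/(4q^3)$ |
| $\mathrm{close}(y)$ | $i=P$ | $i-1$ | $1$ |

A move made at level $i$ has *length* $m_i$. A close move closes the most recent open move that is not yet closed.

A *transcript* is a sequence of moves that starts at level 0 and whose proper prefixes all have total length less than $48m_0$. It is *complete* if its own length is at least $48m_0$. Thus every transcript has length less than $49m_0$. The weight $w(T)$ of a transcript is the product of the weights of its moves. The variables of our formula are the complete transcripts, and $w(X)$ denotes the total weight of a set $X$ of them.

**Positions and tests.** A *position* $(T,S)$ consists of a transcript $T$ and a list $S$ with one *frame* for each unclosed open move of $T$, in order. The frame of $\mathrm{open}(v,\sigma)$ is a triple $(h,a,b)$ with $\sigma(v,h)=\sigma$, $a\in\mathbb F$ and $b\in\{0,1\}$. Write $S^-$ for $S$ without its last frame.

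Each position has a *test* on strings $y$ of its current level. At level 0, the test is that $y$ satisfies $\varphi$. At any other level, let $(h,a,b)$ be the last frame and let $\mathrm{open}(v,\sigma)$ be its move. The test is
$$g_y(h_1)=a\quad\text{and}\quad g_y(v_1)=b.\tag{2}$$

At level $i<P$, we express the test by a formula $\Gamma_{T,S}$ with gates $\wedge,\vee$ and at most $d_i^7$ leaves, each a constant or a literal $[y_v=b]$. At level 0 we take $\varphi$ itself. At level $i\ge1$, test (2) consists of $100m_i$ affine equations over $\mathbb F_2$ in $d_i^3$ bits. The usual recursive formula for parity expresses each equation with at most $d_i^6$ leaves, and $100m_i\le d_i$.

**The formula.** We define $\Psi(T,S)$ recursively. If $T$ is complete, it is the variable $T$. If $T$ is incomplete and at level $P$, then
$$\Psi(T,S)=\bigvee_{y\text{ passing the test}}\Psi\big(T\,\mathrm{close}(y),S^-\big).\tag{3}$$
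If $T$ is incomplete and at level $i<P$, then
$$\Psi(T,S)=\bigwedge_{h\in\Omega}\ \bigvee_{a\in\mathbb F}\Big(\Psi\big(T\,\mathrm{split}(h,a),S\big)\w\ \Psi\big(T\,\mathrm{close}(h,a),S^-\big)\wedge\Gamma^{h,a}_{T,S}\Big).\tag{4}$$
The bracket is a conjunction of three terms, and the middle one is omitted at level 0. The formula $\Gamma^{h,a}_{T,S}$ is obtained from $\Gamma_{T,S}$ by replacing each literal $[y_v=b]$ with
$$\Psi\big(T\,\mathrm{open}(v,\sigma(v,h)),\ S\,(h,a,b)\big).\tag{5}$$
Let $\Psi_\varphi=\Psi(\emptyset,\emptyset)$. It has no negations, but it may contain constants.

**Lemma 1** *The formula $\Psi_\varphi$ has $2^{O(m_0)}$ leaves and can be constructed deterministically in time $2^{O(m_0)}$.*

*Proof.* Put $C_0=2^{44}$. Expression (4) contains at most $q^4(2+d^7)\le2^{108m_i}$ recursive calls and constants. Expression (3) contains at most $2^{2^{48}}=2^{C_0m_P}$ calls. A call from level $i$ increases the transcript length by $m_i$. By downward induction on the length $|T|$, the formula $\Psi(T,S)$ has at most $2^{C_0(49m_0-|T|)}$ leaves. The fields have size $2^{O(m_0)}$, so they and the tests can be constructed within the stated time. □

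### 3.2 Weights of satisfying sets

**Lemma 2** *If $\varphi$ is satisfiable, then some set $X$ with $w(X)\le1$ satisfies $\Psi_\varphi$.*

*Proof.* Fix a satisfying level-0 string. Restricting it successively along the unclosed open moves of a transcript gives a *true string* at each level up to the current one. Call a transcript *truthful* if, with $y$ the current true string at the time of each move:

- every $\mathrm{split}(h,a)$ and $\mathrm{close}(h,a)$ has $a=\hat y(h)$;
- every move at level $P$ is $\mathrm{close}(y)$.

Let $X$ consist of the truthful complete transcripts. After any truthful incomplete transcript, the truthful next moves have total weight at most 1. Hence $w(X)\le1$.

We claim that $\Psi(T,S)$ is true whenever $T$ is truthful and the true string below each frame of $S$ satisfies (2) for that frame. We use downward induction on $|T|$, and the claim is clear for complete $T$. Otherwise, the current true string $y$ passes the test. In (3), choose this string. In (4), choose $a=\hat y(h)$ for each $h$. The split and close terms are true by induction. By (1) and induction, (5) is true whenever $b=y_v$. Since $y$ passes the test, $\Gamma^{h,a}_{T,S}$ is true by monotonicity. The case $T=\emptyset$ proves the lemma. □

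For the converse, fix any set $X$ of complete transcripts. Write $U\succeq T$ if $T$ is a prefix of $U$, and define
$$\mu(T)=\sum_{U\in X,\ U\succeq T}\frac{w(U)}{w(T)}.$$
Thus $\mu(\emptyset)=w(X)$. For an incomplete $T$ at level $i<P$, we make four definitions. They depend on $X$ and $T$, but not on any frame.

- The set of *heavy answers* at $h\in\Omega$ is
$$\mathcal H(T,h)=\Big\{a:\ \mu(T\,\mathrm{split}(h,a))>d^{-2}\sum_{a'}\mu(T\,\mathrm{split}(h,a'))\Big\}.$$
It has at most $d^2$ elements.
- The list $\mathcal L(T,v,\sigma)$ consists of the polynomials $g$ of degree less than $3d$ such that $g(z)\in\mathcal H(T,\lambda_{v,\sigma}(z))$ for at least a $d^{-8}$ fraction of $z\in\mathbb F\setminus I$.
- A point $h\in\Omega$ is *separating for $T$* if, for every $v$, the members of $\mathcal L(T,v,\sigma(v,h))$ have distinct values at $h_1$.
- The level-$i$ string $\mathrm{Dec}(T,h,a)$ has bit 1 at $v$ exactly when some $g\in\mathcal L(T,v,\sigma(v,h))$ satisfies $g(h_1)=a$ and $g(v_1)=1$.

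If $h$ is separating for $T$ and $b\in\{0,1\}$, these definitions give
$$g\in\mathcal L(T,v,\sigma(v,h)),\quad g(h_1)=a,\quad g(v_1)=b\quad\Longrightarrow\quad\mathrm{Dec}(T,h,a)_v=b.\tag{6}$$

**Lemma 3** *A uniform $h\in\Omega$ is separating for $T$ with probability at least $3/4$.*

*Proof.* We first apply the standard list-size argument. Put $q'=q-d\ge d^{25}/2$ and fix $v,\sigma$. There are at most $d^2q'$ pairs $(z,a)$ with $z\notin I$ and $a\in\mathcal H(T,\lambda_{v,\sigma}(z))$. The graph of each member of $\mathcal L(T,v,\sigma)$ contains at least $d^{-8}q'$ of these pairs, and two distinct graphs share fewer than $3d$ points. Thus $2d^{10}$ members would cover at least
$$2d^2q'-6d^{21}>d^2q'$$
pairs, which is impossible. Hence $|\mathcal L(T,v,\sigma)|<2d^{10}$.

Now fix $v$ and condition on $\sigma(v,h)$. The coordinate $h_1$ is still uniform. Two members of the list therefore agree at $h_1$ with probability at most $2d^{20}\cdot3d/q'\le12d^{-4}$. A union bound over the $d^3$ choices of $v$ gives $12/d\le1/4$. □

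Next we define a second quantity, which does depend on the frames. Every close move in a transcript has a *decoded string*. For $\mathrm{close}(y)$ it is $y$. For $\mathrm{close}(h,a)$ made after the prefix $T$, it is $\mathrm{Dec}(T,h,a)$.

Consider a frame $f=(h,a,b)$ whose move $\mathrm{open}(v,\sigma)$ is made at level $j$ after the prefix $T_f$. For a complete $U\succeq T_f\,\mathrm{open}(v,\sigma)$, define its *score* $\gamma_f(U)$ as follows.

- If $U$ never closes this move, then $\gamma_f(U)=d_j^{-8}$.
- If $U$ closes it with decoded string $y$, then $\gamma_f(U)=1$ when
$$g_y\notin\mathcal L(T_f,v,\sigma)\quad\text{and}\quad g_y(h_1)\in\mathcal H(T_f,h),$$
and $\gamma_f(U)=0$ otherwise.

The score does not depend on $a$ or $b$. The decoded string depends only on $U$ and $X$, and not on $h_1$. Fix $U$ and its open move, and let $h=\lambda_{v,\sigma}(h_1)$ with $h_1$ uniform. The definition of $\mathcal L$ then gives
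$$\mathbb E_{h_1}\,\gamma_f(U)\le d_j^{-8}.\tag{7}$$

For any list $S$ of frames attached to open moves of $T$, closed or not, put
$$\kappa(T,S)=\sum_{U\in X,\ U\succeq T}\frac{w(U)}{w(T)}\prod_{f\in S}\gamma_f(U).$$
If $T$ is incomplete, summing over its next move gives
$$\mu(T)=\sum_\omega\pi(\omega)\mu(T\omega),\qquad\kappa(T,S)=\sum_\omega\pi(\omega)\kappa(T\omega,S).\tag{8}$$
The *potential* of a position is the product $\mu(T)\kappa(T,S)$. Split moves will decrease the first factor, and open moves will decrease the second.

Call the frame $f$ above *admissible* if $h$ is separating for $T_f$, $a\in\mathcal H(T_f,h)$, and $b\ne\mathrm{Dec}(T_f,h,a)_v$. Call a position $(T,S)$ *live* if $X$ satisfies $\Psi(T,S)$ and all frames of $S$ are admissible.

**Lemma 4** *Suppose that $\varphi$ is unsatisfiable. From every live position with an incomplete transcript, some move leads to a live position and multiplies the potential by at most*

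- *$2^{14-2m_i}$, if it is a split or open move at level $i$;*
- *$2^{14}$, if it is a close move.*

*Proof.* Let $(T,S)$ be the position. We begin with an observation on close moves. Suppose that a close move $\omega$ has a decoded string $y$ that passes test (2) for the last frame $f=(h,a,b)$. Then $g_y(h_1)=a\in\mathcal H(T_f,h)$. Also $g_y\notin\mathcal L(T_f,v,\sigma)$, since otherwise (6) would contradict admissibility. Hence $\gamma_f(U)=1$ for every complete $U\succeq T\omega$, and
$$\kappa(T\omega,S^-)=\kappa(T\omega,S).\tag{9}$$

At level $P$, take a true term of (3). Its move has weight 1, so by (8) and (9) neither factor of the potential increases.

Now suppose that $i<P$. Write $\mu=\mu(T)$ and $\kappa=\kappa(T,S)$. Let $Sh$ denote $S$ followed by a new frame with point $h$; the other entries of that frame do not affect its score. We claim that some separating $h$ satisfies
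$$\sum_a\mu(T\,\mathrm{split}(h,a))\le2^7\mu,\qquad\sum_a\kappa(T\,\mathrm{split}(h,a),S)\le2^7\kappa,\tag{10a}$$
$$\sum_a\mu(T\,\mathrm{close}(h,a))\le2^7\mu,\qquad\sum_a\kappa(T\,\mathrm{close}(h,a),S)\le2^7\kappa,\tag{10b}$$
$$\sum_v\mu\big(T\,\mathrm{open}(v,\sigma(v,h))\big)\le2^7d^3\mu,\qquad\sum_v\kappa\big(T\,\mathrm{open}(v,\sigma(v,h)),Sh\big)\le2^7d^{-5}\kappa,\tag{10c}$$
where (10b) is omitted at level 0.

To see this, choose $h$ uniformly. By (8) and $|\Omega|\ge q^3/2$, the sums in (10a) and (10b) have expectations at most $8\mu$ or $8\kappa$, respectively. The first sum in (10c) has expectation
$$q^{-2}\sum_{v,\sigma}\mu(T\,\mathrm{open}(v,\sigma))\le4d^3\mu.$$
For the second sum in (10c), fix $v$, condition on $\sigma(v,h)$, and apply (7) to the new frame. The expectation is at most
$$d^{-8}q^{-2}\sum_{v,\sigma}\kappa(T\,\mathrm{open}(v,\sigma),S)\le4d^{-5}\kappa.$$
By Markov's inequality, each of the six bounds fails with probability at most $1/16$. By Lemma 3, the total failure probability is at most $6/16+1/4<1$. This proves the claim.

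Fix such an $h$. Since (4) is true, there is an $a$ for which all terms in its bracket are true. Put $y=\mathrm{Dec}(T,h,a)$. There are three cases.

- **$a\notin\mathcal H(T,h)$.** Make the move $\mathrm{split}(h,a)$. By (10a) and the definition of heavy answers, the two factors become at most $2^7d^{-2}\mu$ and $2^7\kappa$.

- **$a\in\mathcal H(T,h)$ and $y$ passes the test.** Since $\varphi$ is unsatisfiable, we have $i\ge1$. Make the move $\mathrm{close}(h,a)$, whose decoded string is $y$. By (9) and (10b), the two factors become at most $2^7\mu$ and $2^7\kappa$.

- **$a\in\mathcal H(T,h)$ and $y$ fails the test.** The formula $\Gamma^{h,a}_{T,S}$ is true. If every true subformula (5) in it had $b=y_v$, monotonicity would imply that $y$ passes the test. So (5) is true for some $v$ and some $b\ne y_v$. Make the move $\mathrm{open}(v,\sigma(v,h))$ with the frame $(h,a,b)$, which is admissible. By (10c), the two factors become at most $2^7d^3\mu$ and $2^7d^{-5}\kappa$.

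In each case the new position is live and the stated bound holds. □

**Lemma 5** *If $\varphi$ is unsatisfiable and $X$ satisfies $\Psi_\varphi$, then $w(X)\ge2^{8m_0}$.*

*Proof.* The empty position is live and has potential $w(X)^2$. Apply Lemma 4 until a live position $(T,S)$ with complete $T$ is reached.

Let $\Sigma$ be the total length of the split and open moves of $T$. Each close move closes a distinct open move of twice its length. Thus $\frac32\Sigma\ge48m_0$, that is, $\Sigma\ge32m_0$.

Assign the factor $2^{14}$ of each close move to the move that it closes. A split or open move at level $i$ then accounts for a factor of at most $2^{28-2m_i}\le2^{-m_i}$, since $m_i\ge32$. The final potential is therefore at most $2^{-32m_0}w(X)^2$.

On the other hand, $T\in X$ because the final position is live. Hence $\mu(T)=1$. The list $S$ has at most one frame for each level, and $T$ closes none of their moves. Therefore
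$$\kappa(T,S)\ge\prod_{j<P}d_j^{-8}\ge2^{-16m_0}.$$
Comparing the two bounds gives $w(X)^2\ge2^{16m_0}$. □

**Theorem 2** *A deterministic polynomial-time algorithm maps a 3-CNF formula $\varphi$ to a monotone formula $\Psi$ with $2^{O(m_0)}$ leaves and a positive integer $Q$ such that:*

*(i) if $\varphi$ is satisfiable, then $\operatorname{opt}(\Psi)\le Q$;*

*(ii) if $\varphi$ is unsatisfiable, then $\operatorname{opt}(\Psi)\ge2^{8m_0}Q$.*

*In particular, for an absolute constant $\delta>0$, it is NP-hard to approximate $\operatorname{opt}(\Psi)$ within $s^\delta$ on formulas with $s$ leaves.*

*Proof.* Construct $\Psi_\varphi$ and eliminate its constants. If the whole formula becomes a constant, Lemmas 2 and 5 decide $\varphi$. We then output $Q=1$ with a single variable in the satisfiable case, or with a conjunction of $2^{8m_0}$ variables in the other case.

Otherwise, note that the weight of a move at level $i$ is a power of 2 between $2^{-76m_i}$ and 1. With $Q=2^{76\cdot49m_0}$, each $Qw(U)$ is an integer between 1 and $Q$. Replace each variable $U$ by a conjunction of $Qw(U)$ new variables, using the same ones at every occurrence of $U$. The optimum of the resulting formula is $Q$ times the least weight of a set satisfying $\Psi_\varphi$. Lemmas 1, 2 and 5 complete the proof. □

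### 3.3 Estimating critical budgets

#### 3.3.1 Critical budget $R_b$

**Theorem 3** *There is an absolute constant $\varepsilon>0$ for which the following problem is NP-hard under deterministic polynomial-time reductions: given a network with $n$ nodes and a positive integer $R$, distinguish*
$$R_b\le R\qquad\text{from}\qquad R_b>n^{\varepsilon}R.$$
*This holds for binary and for continuous interdiction, on acyclic networks with unit interdiction costs and one source and one destination per commodity. It holds both for interdiction of nodes and arcs and for arc-only interdiction.*

*Proof.* Apply Theorem 2 to $\varphi$, construct $G(\Psi)$ or $G'(\Psi)$, and put $R=\Pi Q$. If $\varphi$ is satisfiable, Theorem 1 gives $R_b\le R$. Otherwise it gives
$$R_b\ge2^{8m_0-3}R>2^{7m_0}R.\tag{11}$$
There is an absolute constant $C$ such that $n+2\le2^{Cm_0}$. Take $\varepsilon=7/C$. □

For arc-only interdiction, the estimate in [3, Theorem 5] is the maximum multicommodity flow with the interdiction costs as capacities. By [8, Theorem 1], the minimum multicut of an $n$-node directed network is at most $n^{1/3+o(1)}$ times this flow. We therefore have the following corollary.

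**Corollary 1** *If $\mathrm P\ne\mathrm{NP}$, then for arc-only interdiction the best worst-case ratio of a deterministic polynomial-time estimate of $R_b$ lies between $n^\varepsilon$ and $n^{1/3+o(1)}$.*

In Directed Sparsest Cut, one seeks an arc set that minimizes its cost divided by the number of commodities that it disconnects.

**Corollary 2** *If $\mathrm P\ne\mathrm{NP}$, no deterministic polynomial-time algorithm finds an $n^{\varepsilon/2}$-approximate solution to Directed Sparsest Cut.*

*Proof.* We use the usual greedy argument. Apply such an algorithm repeatedly to $G'(\Psi)$, each time deleting the chosen arcs and the commodities that they disconnect. When $K'$ commodities remain, the optimum ratio is at most $R_b/K'$. The total cost is thus at most $n^{\varepsilon/2}(1+\ln K)R_b$. Since $K\le n$, this is less than $n^\varepsilon R_b$ for large $n$, contrary to Theorem 3. □

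#### 3.3.2 Critical budget $R_a$

**Theorem 4** *For arc-only interdiction on acyclic networks with general interdiction costs, it is NP-hard to distinguish $R_a\le R$ from $R_a>n^\varepsilon R$. This holds for binary and for continuous interdiction.*

*Proof.* Take the network $G'(\Psi)$ from the proof of Theorem 3, with arc set $A'$, and let $R^*$ be its value of $R_b$. Add two nodes $o,o'$, the arc $(o,o')$, and the arcs $(s_k,o)$ and $(o',t_k)$ for all $k$. Each new arc has interdiction cost $2K|A'|$. The arc $(o,o')$ has capacity $K-\frac12$, every other arc has capacity 2, and every node has capacity $K$.

With budget $R^*$, the interdictor can remove a disconnect set of $G'(\Psi)$. All $K$ units of demand must then cross $(o,o')$, so $F(R^*)>0$.

Consider a plan of cost less than $R^*/2\le|A'|/2$. Fewer than $R^*$ arcs of $A'$ have $x_e\ge1/2$. Some commodity therefore has a path in $G'(\Psi)$ with remaining capacity at least 1. Every new arc has $x_e<1/(4K)$. Hence $(o,o')$ keeps capacity at least $K-1$, and the other new arcs keep capacity at least 1. The remaining $K-1$ commodities can be sent through $(o,o')$, so all demands are satisfied.

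Thus $R^*/2\le R_a\le R^*$. If $\varphi$ is satisfiable, then $R_a\le R$. Otherwise (11) gives $R_a\ge2^{8m_0-4}R>2^{7m_0}R$. The new network has at most $2^{Cm_0}$ nodes, which proves the theorem. □

## 4 Conclusions

In this paper, we have shown that the critical budgets for multicommodity flow interdiction are NP-hard to estimate within a fixed power of the number of nodes. For $R_b$, this holds on acyclic networks with unit interdiction costs. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method can remove the polynomial error of the maximum flow estimate.

Several questions remain. Our exponent is extremely small, mainly because all strings are enumerated at the last level, and the correct exponent is open. The networks in Theorem 4 have interdiction costs different from their capacities, so that theorem does not cover the special case considered in [3, Theorem 7]. Finally, our formulas have an unbounded number of alternations between $\wedge$ and $\vee$. The argument therefore does not prove the sliding scale conjecture.

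## References

1. Wood, R.K.: Deterministic network interdiction. Math. Comput. Model. 17(2), 1–18 (1993)
2. Lim, C., Smith, J.C.: Algorithms for discrete and continuous multicommodity flow network interdiction problems. IIE Trans. 39, 15–26 (2007)
3. Zhang, P., Fan, N.: Analysis of budget for interdiction on multicommodity network flows. Manuscript, December 28 (2015)
4. Bellmore, M., Greenberg, H.J., Jarvis, J.J.: Multicommodity disconnecting sets. Manage. Sci. 16(6), B-427–B-433 (1970)
5. Cheriyan, J., Karloff, H., Rabani, Y.: Approximating directed multicuts. Combinatorica 25 (2005)
6. Gupta, A.: Improved results for directed multicut. Proc. SODA (2003)
7. Agarwal, A., Alon, N., Charikar, M.: Improved approximation for directed cut problems. Proc. STOC (2007)
8. Bodwin, G., Samborska, L.: Improved upper bounds for the directed flow-cut gap. arXiv:2604.03412 (2026)
9. Chuzhoy, J., Khanna, S.: Polynomial flow-cut gaps and hardness of directed cut problems. J. ACM 56(2) (2009)
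10. Bellare, M., Goldwasser, S., Lund, C., Russell, A.: Efficient probabilistically checkable proofs and applications to approximation. Proc. STOC (1993)
11. Dinur, I., Harsha, P., Kindler, G.: Polynomially low error PCPs with polyloglog n queries via modular composition. Proc. STOC (2015). arXiv:1505.06362
12. Dinur, I., Manurangsi, P.: ETH-hardness of approximating 2-CSPs and directed Steiner network. arXiv:1805.03867 (2018)
13. Alekhnovich, M., Buss, S., Moran, S., Pitassi, T.: Minimum propositional proof length is NP-hard to linearly approximate. J. Symb. Log. 66(1), 171–191 (2001)
14. Dinur, I., Safra, S.: On the hardness of approximating label-cover. Inf. Process. Lett. 89(5) (2004)
15. Umans, C.: Hardness of approximating $\Sigma_2^p$ minimization problems. Proc. FOCS (1999)
16. Behrend, F.A.: On sets of integers which contain no three terms in arithmetical progression. Proc. Natl. Acad. Sci. USA 32 (1946)
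17. Hesse, W.: Directed graphs requiring large numbers of shortcuts. Proc. SODA (2003)
18. Chor, B., Goldreich, O.: Unbiased bits from sources of weak randomness and probabilistic communication complexity. SIAM J. Comput. 17(2) (1988)
19. Babai, L., Fortnow, L., Levin, L.A., Szegedy, M.: Checking computations in polylogarithmic time. Proc. STOC (1991)
20. Arora, S., Safra, S.: Probabilistic checking of proofs: a new characterization of NP. J. ACM 45(1) (1998)
21. Dinur, I., Fischer, E., Kindler, G., Raz, R., Safra, S.: PCP characterizations of NP: toward a polynomially-small error-probability. Comput. Complex. 20(3) (2011)
22. Kilian, J.: A note on efficient zero-knowledge proofs and arguments. Proc. STOC (1992)
23. Bitansky, N., Kalai, Y.T., Paneth, O.: Multi-collision resistance: a paradigm for keyless hash functions. Proc. STOC (2018)

## A Proof of Proposition 1

*Proof.* The routes of $\Psi_1\wedge\Psi_2$ are the routes of either subformula. The routes of $\Psi_1\vee\Psi_2$ are the concatenations of a route of $\Psi_1$ and a route of $\Psi_2$. Part (i) follows by induction.

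For (ii), the case of a single leaf is immediate. Let $\Psi_1,\Psi_2$ have $s',s''$ leaves.

If $\Psi=\Psi_1\vee\Psi_2$, then no $Z_\tau$ satisfies either subformula. Apply induction to $\Psi_1$ with the first $s'B$ elements of $J$, and to $\Psi_2$ with the remaining elements. Then concatenate the results.

If $\Psi=\Psi_1\wedge\Psi_2$, then each $Z_\tau$ fails at least one subformula. So at least $s'B$ of these sets fail $\Psi_1$, or at least $s''B$ of them fail $\Psi_2$. Apply induction to that subformula. □

## B Proof of Theorem 1

*Proof.* We prove the upper bound by removing only inner nodes of $G(\Psi)$, and the lower bound for arbitrary sets of nodes. This suffices for both networks. Every arc of $G(\Psi)$ has an inner endpoint, by which it can be replaced in a disconnect set. Likewise, a disconnect set of $G'(\Psi)$ gives a disconnect set of inner nodes of no larger size. Conversely, removing an inner node corresponds to removing its arc in $G'(\Psi)$.

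**Upper bound.** Consider an $s_k$–$t_k$ path, where $k=(y_0,\alpha,\beta)$. All its internal nodes are inner nodes. Suppose that its $l$-th arc between inner nodes is contributed by commodity $k_l$ and advances $\Delta_l>0$ layers. Comparing the first and last inner nodes gives
$$\sum_l\Delta_l\theta_{k_l}\equiv\Big(\sum_l\Delta_l\Big)\theta_k\pmod M.$$
Every coordinate on either side lies in $[0,14p^2L)\subseteq[0,M)$. The equality therefore holds over the integers. Write $\theta_k=(\xi,\|\xi\|^2)$ and $\theta_{k_l}=(\xi_l,\|\xi_l\|^2)$. Expanding the squares gives
$$\sum_l\Delta_l\|\xi_l-\xi\|^2=0.$$
Hence $\theta_{k_l}=\theta_k$ for all $l$. Every inner node of the path in layer $\tau$ then has second coordinate $y_0+\tau\theta_k$, so $k_l=k$ for all $l$.

Since $p>s$, the node $\langle k,u,\tau\rangle$ determines $u$ once $k$ is given. The path thus follows a route of $\Psi$. Let $X$ be a smallest satisfying set. By Proposition 1(i), the inner nodes whose last coordinate lies in $X$ form a disconnect set. There are $\Pi\operatorname{opt}(\Psi)$ of them.

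**Lower bound.** Let $D$ be a node set with $|D|<\Pi\operatorname{opt}(\Psi)/8$. We find a commodity that $D$ does not disconnect.

Let $\delta(\tau,y,e)$ be the fraction of $r\in\mathbb Z_p$ with $(\tau,y,r,e)\in D$. Put
$$Z(\tau,y)=\{e:\delta(\tau,y,e)\ge1/2\}.$$
Call $(\tau,y)$ *good* if $Z(\tau,y)$ does not satisfy $\Psi$. Each pair that is not good accounts for at least $p\operatorname{opt}(\Psi)/2$ nodes of $D$. Hence fewer than a quarter of all pairs are not good.

Choose $k=(y_0,\alpha,\beta)$ uniformly. For each $\tau$, the point $y_0+\tau\theta_k$ is uniform. By Markov's inequality, the set
$$J=\{\tau:(\tau,y_0+\tau\theta_k)\text{ is good}\}$$
has at least $L/2=sB$ elements with probability at least $1/2$. Moreover, $|D|<p^3M^{15}/8$ and there are $p^{14}M^{15}$ commodities. So $D$ contains $s_k$ or $t_k$ with probability at most $1/8$.

Fix a leaf $u$ and put $e=\operatorname{var}(u)$. Define
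$$f_\tau(y,r)=\begin{cases}\mathbf 1[(\tau,y,r,e)\in D]-\delta(\tau,y,e),&\text{if }(\tau,y)\text{ is good and }e\notin Z(\tau,y),\\0,&\text{otherwise.}\end{cases}$$
This function has absolute value at most 1, and it has mean zero in $r$ for every $y$. Let
$$Y_{u,\tau}=f_\tau\big(y_0+\tau\theta_k,\ u+\rho_k(\tau)\big).$$
We claim that
$$|\mathbb E\,Y_{u,\tau}Y_{u,\tau'}|\le1/p\qquad(\tau\ne\tau').\tag{B.1}$$

Write $\theta_k=\theta'(\alpha)+\theta''(\beta)$, where $\theta'(\alpha)=(\alpha,0,\|\alpha\|^2)$ and $\theta''(\beta)=(0,\beta,\|\beta\|^2)$. The point $z=y_0+\tau\theta'(\alpha)+\tau'\theta''(\beta)$ is uniform and independent of $(\alpha,\beta)$. We have
$$y_0+\tau\theta_k=z+(\tau-\tau')\theta''(\beta),\qquad y_0+\tau'\theta_k=z+(\tau'-\tau)\theta'(\alpha).$$
Fix $z$, and expand $f_\tau$ and $f_{\tau'}$ in the characters of $\mathbb Z_p$. The conditional expectation of $Y_{u,\tau}Y_{u,\tau'}$ becomes a sum, over $\chi\ne0$ and $\chi'$ in $\mathbb Z_p$, of terms
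$$\mathbb E_{\alpha,\beta}\ \phi(\alpha)\psi(\beta)\exp\Big(\frac{2\pi\mathrm i}{p}\sum_{j=1}^7c_j\alpha_j\beta_j\Big),\qquad c_j=\chi(\tau+j)+\chi'(\tau'+j),$$
where $|\phi|,|\psi|\le1$.

Since $\chi\ne0$ and $\tau\not\equiv\tau'\pmod p$, the affine function $j\mapsto c_j$ is not identically zero. So there are six indices with $c_j\ne0$. Fix the remaining coordinate of $\alpha$ and of $\beta$. The exponentials then form a $p^6\times p^6$ matrix whose rows are orthogonal and have norm $p^3$. Each term therefore has absolute value at most $p^3\cdot p^6/p^{12}=p^{-3}$; this is Lindsey's lemma. There are fewer than $p^2$ terms, and (B.1) follows.

By (B.1), every prefix sum $\sum_{\tau\le l}Y_{u,\tau}$ has second moment at most $L+L^2/p\le2L$. It has absolute value at least $B/8$ with probability at most $128L/B^2=256s/B$. Take a union bound over the $s$ leaves and the $16s$ positive multiples $l$ of $B/8$ up to $L$. With probability at least $1-4096s^3/B=3/4$, all these prefix sums have absolute value less than $B/8$. Every prefix differs from one of these, or from the empty prefix, by at most $B/16$ terms. In that event,
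$$\Big|\sum_{\tau\in W}Y_{u,\tau}\Big|<B/2\quad\text{for every leaf }u\text{ and every interval }W\subseteq\{1,\dots,L\}.\tag{B.2}$$

Since $1/2+1/8+1/4<1$, some commodity $k$ satisfies (B.2), has $|J|\ge sB$, and has $s_k,t_k\notin D$. Apply Proposition 1(ii) with $Z_\tau=Z(\tau,y_0+\tau\theta_k)$. This gives a route $u_1,\dots,u_r$ and sets $J_1,\dots,J_r$. Let $W_l$ be the interval from $\min J_l$ to $\max J_l$. These intervals are disjoint and in increasing order.

Suppose that $\langle k,u_l,\tau\rangle\in D$ for all $\tau\in W_l$. Then $Y_{u_l,\tau}\ge0$ on $W_l$ and $Y_{u_l,\tau}>1/2$ on $J_l$, which contradicts (B.2). Hence for each $l$ there is $\tau_l\in W_l$ with $\langle k,u_l,\tau_l\rangle\notin D$. The path
$$s_k,\ \langle k,u_1,\tau_1\rangle,\ \dots,\ \langle k,u_r,\tau_r\rangle,\ t_k$$
avoids $D$. Thus $D$ is not a disconnect set, and $R_b\ge\Pi\operatorname{opt}(\Psi)/8$. □
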